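\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\eps}{\varepsilon}

\title{Designing Spiking Networks with One Equation per Spike}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Which coupling strengths make a network of pulse-coupled phase oscillators, with given rise functions, thresholds and delays, generate a given periodic spike pattern with phases of the same period? Memmesheimer and Timme answered this question by systems of equations and inequalities, derived case by case. Here we give a short proof of their theorem that treats all cases at once. We follow an auxiliary phase that, on reaching threshold, is not reset but ignores its input and keeps running as a clock. First, we show that all firing and silence conditions of an inter-spike interval amount to a single equation for this phase. Successive intervals are linked by a reset value, which is zero unless a spike arrives exactly at a firing time. Second, we recover the original systems by expanding that equation. The proof covers arbitrary continuous, strictly increasing rise functions, heterogeneous delays, couplings of both signs, simultaneous events and supra-threshold excitation. Third, we show that for neurons that fire, requiring periodic phases excludes no couplings.
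\end{abstract}

\section{How many conditions does a spike impose?}

A neuron that is to fire at a prescribed time must reach its threshold at that time, and it must not reach it earlier. The first demand looks like an equation and the second like a list of inequalities, one for each incoming spike. Further alternatives appear if an incoming spike may itself cause the firing, or may arrive just as the neuron is reset.

Memmesheimer and Timme worked out these conditions for networks of phase oscillators with delayed pulse coupling. Their Letter \cite{MTL} treats identical neurons, identical delays and patterns without coinciding events. Their article \cite{MT} removes these restrictions. Its main result, Theorem~7, describes all input couplings with which a neuron takes part in a given periodic pattern. The derivation sorts and groups the spike receptions, formulates firing and silence conditions, and adapts them to each way in which an inter-spike interval can begin and end. This leads to five sets of constraints that are combined in eight cases \cite[Secs.~3.2 and 6]{MT}. Later studies of design, learning and reconstruction \cite{RCVV,VKT,MROS,AL} also obtain constraints neuron by neuron. They use models in which the potential is linear in the couplings once the spike times are fixed, a property that general rise functions lack.

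Here we prove the theorem of \cite{MT} in its full generality from one observation. Suppose that a neuron at threshold were not reset, but became insensitive to input while its phase kept growing. Its excess over the threshold would then be the time elapsed since it fired. It would stand \emph{exactly at} threshold at the prescribed time if and only if it had fired neither earlier nor later, regardless of what caused the firing. Silence conditions therefore need no separate derivation, and neither do the two kinds of firing.

The article has four more sections. Section~2 states the model. Section~3 contains the proof, which relies on no earlier result, and a note on periodicity. Section~4 turns the theorem into instructions, and Section~5 concludes.

The theorem in its explicit form, the model and the separation into single neurons are due to Memmesheimer and Timme. Capping a pulse at threshold goes back at least to Mirollo and Strogatz \cite{MS}. Viewing the next spike as a first passage to an absorbing threshold is classical \cite{GM}, as is following a driven neuron from spike to spike \cite{KHR}. What we add is to let the absorbed phase run on as a clock, so that a whole system of constraints becomes one equation. We know of no earlier use of this device for the design problem.

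\section{Model networks}

\subsection{Phase dynamics}

We use the model of \cite[Sec.~2]{MT}. Each neuron $l\in\{1,\dots,N\}$ has a threshold $\Theta_l>0$ and a continuous, strictly increasing rise function $U_l$ on $(B_l,\Theta_l]$, where $-\infty\le B_l<0$ and $U_l(0)=0$. Its phase $\phi_l$ is right-continuous and grows at unit rate between events. A spike sent by neuron $m$ reaches neuron $l$ after a delay $\tau_{lm}\ge0$ with strength $\eps_{lm}\in\mathbb R$. An absent connection has strength zero.

When a single neuron is considered we drop the index $l$. Its response function is
\[
H_e(x)=U^{-1}\bigl(U(x)+e\bigr).
\]
We count a condition as violated if it contains an undefined expression. In particular, a trajectory ends if inhibition takes the potential $U(\phi)$ below the range of $U$.

\subsection{Events, coinciding or not}

Let $x=\phi(t^-)\le\Theta$, and let $e$ be the sum of the strengths of all spikes that arrive at time $t$, with $e=0$ if there are none. The conventions of \cite[Sec.~2.2]{MT} are the following.
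\begin{itemize}
\item[(i)] If $x<\Theta$ and $U(x)+e<U(\Theta)$, no spike is sent and $\phi(t)=H_e(x)$.
\item[(ii)] If $x<\Theta$ and $U(x)+e\ge U(\Theta)$, a \emph{triggered} spike is sent and $\phi(t)=0$.
\item[(iii)] If $x=\Theta$, an \emph{intrinsic} spike is sent and $\phi(t)=\rho(e)$. Here $\rho(e)=H_e(0)$ for $e<U(\Theta)$, and $\rho(e)=0$ otherwise.
\end{itemize}
Thus $\phi(t)<\Theta$ at all times. A trajectory of the network consists of phases and spike times such that every neuron obeys these rules under the input that these spike times generate.

\section{Network design: One equation for each spike}

\subsection{The pattern fixes the input}

A pattern of period $T$ assigns to each neuron $l$ a set $S_l=S_l+T\subset\mathbb R$ of spike times, finitely many per period. Rise functions, thresholds and delays are given, and the couplings are the unknowns. As in \cite[Sec.~3.1]{MT}, we ask for phases of period $T$. We return to this requirement in Section~\ref{sec:per}.

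\begin{defn}[Admissible network]
A network is \emph{admissible} if it has a trajectory with $T$-periodic phases in which each neuron $l$ fires exactly at the times in $S_l$.
\end{defn}

Whenever the spike times are the prescribed ones, the total input to neuron $l$ at time $t$ is
\begin{equation}\label{eq:input}
e_l(t)=\sum_{m:\ t-\tau_{lm}\in S_m}\eps_{lm}.
\end{equation}
We call $t$ a \emph{reception time} if this sum has at least one term. The function $e_l$ is $T$-periodic and involves only the row $(\eps_{l1},\dots,\eps_{lN})$. We call this row admissible if neuron $l$ alone, driven by $e_l$, has a $T$-periodic trajectory with spike times $S_l$. It follows directly that a network is admissible if and only if all its rows are. From now on we fix one neuron.

\subsection{A phase that keeps time beyond threshold}

We replace the response function by
\begin{equation}\label{eq:G}
G_e(x)=\begin{cases}
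U^{-1}\bigl(\min\{U(x)+e,\;U(\Theta)\}\bigr), & x<\Theta,\\
x, & x\ge\Theta.
\end{cases}
\end{equation}
The \emph{running phase} $\psi$ started at time $t$ from a value $r<\Theta$ is defined by $\psi(t)=r$, growth at unit rate, and jumps $\psi(s)=G_{e(s)}(\psi(s^-))$ at the reception times $s>t$. It is never reset.

\begin{lem}\label{lem:clock}
Let the neuron have phase $\phi(t)=r$, and let $t^*\in(t,\infty]$ be its next spike time. Then
\[
\psi(s)=\phi(s)<\Theta\quad\text{for }t\le s<t^*,\qquad
\psi(s)=\Theta+(s-t^*)\quad\text{for }s\ge t^*.
\]
Hence the next spike occurs at a given time $t'>t$ if and only if $\psi(t')=\Theta$.
\end{lem}

\begin{proof}
Before $t^*$ only rule (i) applies, and there $G_e=H_e$. At $t^*$ rule (ii) or (iii) applies, and in both cases \eqref{eq:G} gives the value $\Theta$. From then on $G_e$ acts as the identity. (If the trajectory ends before it spikes, $\psi$ ends with it, and both sides of the last assertion are false.)
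\end{proof}

This is all we need to know about the dynamics. It remains to write out the equation $\psi(t')=\Theta$ and to join successive intervals.

\subsection{Characterizing all admissible networks}

Let $t=\theta_0<\theta_1<\dots<\theta_{n+1}=t'$, where $\theta_1,\dots,\theta_n$ are the reception times strictly between $t$ and $t'$, and $n\ge0$. Put $e_j=e(\theta_j)$ and $\Delta_j=\theta_{j+1}-\theta_j$, and form the nested responses
\begin{equation}\label{eq:y}
y_0=r,\qquad y_j=H_{e_j}(y_{j-1}+\Delta_{j-1})\quad(1\le j\le n).
\end{equation}
The constraints of \cite{MT} consist of the inequalities
\begin{equation}\label{eq:S}
y_j<\Theta-\Delta_j\qquad(0\le j<n)
\end{equation}
and one of the two endings
\begin{align}
&y_n=\Theta-\Delta_n, \label{eq:I}\\
&y_n<\Theta-\Delta_n\quad\text{and}\quad U(y_n+\Delta_n)+e_{n+1}\ge U(\Theta). \label{eq:T}
\end{align}

\begin{lem}\label{lem:expand}
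The equation $\psi(t')=\Theta$ holds if and only if \eqref{eq:S} and one of \eqref{eq:I}, \eqref{eq:T} hold. The ending is then \eqref{eq:I} precisely if $\psi(t'^-)=\Theta$.
\end{lem}

\begin{proof}
We have $\psi(\theta_j)=G_{e_j}(\psi(\theta_{j-1})+\Delta_{j-1})$, and by \eqref{eq:G}
\begin{align}
G_e(x)<\Theta&\iff x<\Theta\text{ and }H_e(x)<\Theta,\quad\text{in which case }G_e(x)=H_e(x);\label{eq:less}\\
G_e(x)=\Theta&\iff x=\Theta,\ \text{ or }\ x<\Theta\text{ and }U(x)+e\ge U(\Theta).\label{eq:equal}
\end{align}
If $\psi(t')=\Theta$, then $\psi(\theta_n)<\Theta$ by \eqref{eq:equal}, and \eqref{eq:less}, applied backwards from $\theta_n$, yields \eqref{eq:S} and $\psi(\theta_n)=y_n$. Conversely, \eqref{eq:S} and either ending make all $y_j<\Theta$, so \eqref{eq:less}, applied forwards, again yields $\psi(\theta_n)=y_n$. In both directions, \eqref{eq:equal} with $x=\psi(t'^-)=y_n+\Delta_n$ is the alternative \eqref{eq:I} or \eqref{eq:T}.
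\end{proof}

Now let $t_1<\dots<t_K$ be the prescribed spike times of the neuron in one period, let $t_{K+1}=t_1+T$, and write $\rho_k=\rho(e(t_k))$. We arrive at the main result, in which the equivalence of (A) and (C) is Theorem~7 of \cite{MT}.

\begin{thm}\label{thm:main}
For a neuron with $K\ge1$ prescribed spikes per period, the following are equivalent.
\begin{itemize}
\item[(A)] Its row of input couplings is admissible.
\item[(B)] There are numbers $r_1,\dots,r_K,\ r_{K+1}=r_1$ such that, for $k=1,\dots,K$, the running phase $\psi_k$ started at $t_k$ from $r_k$ satisfies
\begin{equation}\label{eq:main}
\psi_k(t_{k+1})=\Theta,\qquad
r_{k+1}=\begin{cases}\rho_{k+1}&\text{if }\psi_k(t_{k+1}^-)=\Theta,\\ 0&\text{otherwise.}\end{cases}
\end{equation}
\item[(C)] Each spike can be labeled intrinsic or triggered, $t_{K+1}$ like $t_1$, so that every interval $(t_k,t_{k+1})$, $1\le k\le K$, satisfies \eqref{eq:S} and its ending. Here $y_0=\rho_k$ if $t_k$ is intrinsic and $y_0=0$ if it is triggered. The ending is \eqref{eq:I} if $t_{k+1}$ is intrinsic and \eqref{eq:T} if it is triggered.
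\end{itemize}
\end{thm}

\begin{proof}
By Lemma~\ref{lem:clock} and rules (ii) and (iii), \eqref{eq:main} says that a neuron with phase $r_k$ at $t_k$ fires next at $t_{k+1}$ and is left with phase $r_{k+1}$. So (A) gives (B) with $r_k=\phi(t_k)$. Conversely, (B) gives (A) on setting $\phi=\psi_k$ on $[t_k,t_{k+1})$ and continuing periodically. Finally, Lemma~\ref{lem:expand} turns (B) into (C) and back, the label of $t_{k+1}$ being intrinsic precisely if $\psi_k(t_{k+1}^-)=\Theta$.
\end{proof}

\begin{rem}[Silent neurons]\label{rem:silent}
If $K=0$, the row is admissible if and only if $\psi(T)=\psi(0)$ for a running phase started at time $0$ from some value below $\Theta$. Indeed, by Lemma~\ref{lem:clock} this says that the neuron returns to its initial phase without firing.
\end{rem}

\begin{cor}
The admissible networks are exactly those whose rows satisfy Theorem~\ref{thm:main}(B), or equivalently (C), for the firing neurons and Remark~\ref{rem:silent} for the silent ones. If no reception time of a firing neuron is one of its spike times, all its $r_k$ vanish, and (B) consists of the $K$ equations $\psi_k(t_{k+1})=\Theta$ alone.
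\end{cor}

The first statement is the separation into rows, and the second follows from $\rho(0)=0$.

The proof is now complete. For comparison with \cite{MT}, the table shows which of its systems result from substituting \eqref{eq:y} into (C). The entries are equation numbers of \cite{MT}, and ``with'' means that the last equation of the system is replaced.

\begin{center}
\begin{tabular}{llll}
\hline
spike at $t$ & $y_0$ & ending \eqref{eq:I} & ending \eqref{eq:T}\\
\hline
intrinsic, no reception & $0$ & (35) & (35) with (38)\\
intrinsic, reception $e_0<U(\Theta)$ & $H_{e_0}(0)$ & (35) & (35) with (38)\\
intrinsic, reception $e_0\ge U(\Theta)$ & $0$ & (36), (37) & (36) with (39), (37)\\
triggered & $0$ & (36) & (36) with (39)\\
\hline
\end{tabular}
\end{center}

In the second row the first reception in (35) is the one at $t$ itself. In the other rows, our inequality \eqref{eq:S} for $j=0$ reads $\Delta_0<\Theta$. In \cite{MT} this inequality and $n\ge1$ are standing assumptions on the pattern, which we do not need. The labeling in (C) is the choice made in step~5 of the manual in \cite[Sec.~6]{MT}.

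\begin{rem}
The reset condition in \eqref{eq:main} cannot be omitted. Take $U(x)=x$, $\Theta=T=1$, and spikes at the integers. Let the input be $\frac12$ at the integers and $c$ a quarter period later, so that $r_1\in\{0,\frac12\}$. From $r_1=\frac12$ one finds $\psi_1(t_2)=1$ for $-1\le c\le-\frac12$, but $r_2=r_1$ only for $c=-\frac12$. From $r_1=0$ one finds $\psi_1(t_2)=1$ for $-\frac12\le c\le0$, but $r_2=r_1$ only for $c<0$. The admissible values are therefore $-\frac12\le c<0$.
\end{rem}

\subsection{A note on periodicity}\label{sec:per}

Does the requirement of periodic phases exclude any couplings? For a firing neuron without supra-threshold input it does not, by a comparison argument \cite[Theorem~3]{MT}. With such input, periodicity is imposed in \cite{MT} as a simplification. We extend the comparison across triggered spikes. This is not needed for the proof above, but it shows that Theorem~\ref{thm:main} also holds if only the spike times are required to be periodic.

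\begin{prop}\label{prop:per}
Let $K\ge1$. If the neuron, driven by \eqref{eq:input}, fires exactly at the prescribed times from $t_1$ on, then its phase is $T$-periodic from $t_1+T$ on. In particular, its row is admissible.
\end{prop}

\begin{proof}
Consider two trajectories $\phi,\tilde\phi$ with the same input and spike times, and suppose that $\phi\le\tilde\phi$ just after one spike. Since $H_e$ is increasing, the order persists up to the next spike. If that spike is of the same kind for both, the phases agree after it. Otherwise it is triggered for $\phi$ and intrinsic for $\tilde\phi$. Triggering requires $e>0$, so after the spike $\phi=0\le\rho(e)=\tilde\phi$. The order is thus preserved forever.

Applied to $\phi$ and $\phi(\cdot+T)$, this shows that the sequence $a_i=\phi(t_1+iT)$, $i\ge0$, is monotone, and constant if $a_0=a_1$. It takes at most the two values $0$ and $\rho_1$. Hence $a_1=a_2$, and $\phi$ agrees with $\phi(\cdot+T)$ from $t_1+T$ on.
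\end{proof}

\section{Short design manual}

To test a row of couplings for a firing neuron, proceed as follows.
\begin{enumerate}
\item[1)] Form the input \eqref{eq:input} and take $r_1=0$.
\item[2)] For $k=1,\dots,K$ in turn, check $\psi_k(t_{k+1})=\Theta$ and read off $r_{k+1}$ from \eqref{eq:main}.
\item[3)] Accept if all $K$ equations hold and $r_{K+1}=r_1$. Otherwise repeat step 2) once with $r_1=\rho_1$, and reject if this fails too.
\end{enumerate}
Two passes suffice, however many events coincide, because $r_1$ determines all other $r_k$. To solve for the couplings or to optimize over them, use the explicit form (C).

\section{Conclusions}

\subsection{Summary}

For phase oscillators with given rise functions, thresholds and delays, we have reproved the characterization of all couplings that generate a periodic spike pattern with periodic phases. A phase that runs on beyond threshold expresses early, punctual and late firing by the sign of one number. The different systems of constraints in \cite{MT} are expansions of the statement that this number vanishes.

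\subsection{Perspectives for future research}

Equation \eqref{eq:main} simplifies the description of the admissible set, but it need not be smooth in the couplings, and we make no claim that it is easier to solve numerically. Lemma~\ref{lem:clock} does not use periodicity, so it applies equally to finite and aperiodic patterns. Whether the timing error $\psi(t')-\Theta$ is a useful signal for learning such patterns is a question we leave open.

\end{document}
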